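# The Weierstrass Necessary Condition for Fractional Variational Problems in Hölder Seminorms: a Square Dini Threshold

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the fixed-endpoint problem for a Riemann–Liouville integral functional of order $\beta>0$ that depends on the Caputo derivative of order $0<\alpha<1$. Yusubov, Yusubov and Mahmudov proved the Weierstrass condition and the second Weierstrass–Erdmann condition for strong local minimizers. We determine how far strong minimality can be relaxed in the scale of generalized Hölder seminorms. In the class of continuously differentiable integrands, each of these conditions is necessary for a local minimum in the seminorm with modulus $\omega$ if and only if $\int_0^1\omega(r)^2r^{-1-2\alpha}dr=\infty$. In particular, both are necessary at the Hölder exponent $\alpha$ itself, which is false for $\alpha=1$.

When the integral converges, we characterize the lower growth bounds on the integrand under which every extremal with coercive second variation is a local minimizer in this seminorm. Finally, suppose that such an extremal violates the Weierstrass condition and that the negative part of the integrand grows at most exponentially. For small $\delta$, a variation with piecewise constant Caputo derivative and $\alpha$-Hölder seminorm at most $\delta$ then needs $e^{c/\delta^2}$ corners to lower the functional, and $e^{C/\delta^2}$ corners suffice.

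## 1. Introduction

The classical calculus of variations distinguishes two kinds of local minimum. A weak minimizer is compared with curves that are close to it together with their derivatives, and a strong minimizer with all uniformly close curves. The conditions of Euler and Legendre are necessary for both kinds. The condition of Weierstrass is necessary only for the second, because it is obtained from variations whose derivative is not small (see [1]).

Variational problems with fractional derivatives go back to Riewe [2] and Agrawal [3]. In [4] Ferreira proposed writing the functional itself as a Riemann–Liouville integral. The article [5] proves a maximum principle for Caputo control problems with terminal constraints. In [6] the Legendre condition is derived from Ekeland's principle, and in [7] it is obtained by a classical argument.

Our starting point is the paper [8] of Yusubov, Yusubov and Mahmudov. They construct a needle variation that preserves both endpoints and whose Caputo derivative is a step function with three jumps. With it they prove a chord inequality, the Weierstrass condition and the second Weierstrass–Erdmann condition for strong local minimizers. Their Example 2 shows that a weak local minimizer can violate the Weierstrass condition.

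This leaves open how small a neighborhood suffices. The needle of [8] tends to zero in every Hölder seminorm of exponent less than $\alpha$, but not in the seminorm of exponent $\alpha$. For $\alpha=1$ this is the true limit, since the Lipschitz seminorm defines the weak minimum. We show that for $0<\alpha<1$ the limit lies elsewhere.

We measure a variation $h$ by $\sup|h(t)-h(t')|/\omega(|t-t'|)$, where $\omega$ is nondecreasing and $\omega(r)/r$ is nonincreasing. The main result, Theorem 5.2, concerns the class of continuously differentiable integrands. It states that the Weierstrass condition is necessary for a local minimum in this seminorm if and only if

$$\int_0^1\Big(\frac{\omega(r)}{r^\alpha}\Big)^2\frac{dr}{r}=\infty. \tag{1}$$

The same criterion governs the second Weierstrass–Erdmann condition. For $\omega(r)\asymp r^\alpha\log^{-s}(e/r)$, both conditions are therefore necessary exactly when $s\le 1/2$. When (1) fails, one quartic integrand gives a counterexample for all $\alpha$, $\beta$ and $\omega$.

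Two further results concern extremals with coercive second variation. When (1) fails, Theorem 5.1 determines how fast the integrand may tend to $-\infty$ if all such extremals are to be local minimizers. Theorem 6.1 treats the exponent $\alpha$, for an extremal that violates the Weierstrass condition and an integrand whose negative part grows at most exponentially. An improving needle-type variation of small seminorm $\delta$ must then have $e^{c/\delta^2}$ corners, and the power $\delta^{-2}$ is exact. Hence no variation of the type used in [8] with a bounded number of steps can prove our necessary condition.

The closest earlier results on the sufficiency side concern ordinary gradients. Firoozye [9], Kristensen and Taheri [10], Campos Cordero [11], and Spector and Spector [12] show, under growth assumptions, that a Lipschitz extremal with coercive second variation minimizes against perturbations whose gradient is small in BMO. Lemma 5.2 is a weighted version of that principle, with a finer tail estimate. The link between square integrals of increments and fractional derivatives in BMO is due to Strichartz [13].

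On the necessity side we borrow from the theory of singular measures with smooth primitives, where square Dini conditions are a familiar dividing line; see Duren [14], Piranian [15], Shapiro [16] and Kahane [17]. The idea of reaching two prescribed values by a bounded martingale with small steps comes from Kahane's construction and the theory of smooth sets [17, 18]. We realize it by a nonlinear variant of the Riesz product. We have not found the threshold (1), the growth criterion or the bound on corners in the variational literature.

Section 2 fixes the notation, and Section 3 constructs the variations. Section 4 proves the necessary conditions. Section 5 contains the sufficient conditions, the main theorem and examples. Section 6 estimates the number of corners.

## 2. Notation and basic facts

We work on $[0,1]$, to which any interval reduces by an affine change of time. Unless stated otherwise, $0<\alpha<1$ and $\beta>0$. The symbol $|\cdot|$ denotes both the Euclidean norm and Lebesgue measure. Put

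$$w(t)=(1-t)^{\beta-1},\qquad w(\Omega)=\int_\Omega w\,dt,\qquad \|u\|_w^2=\int_0^1w|u|^2dt.$$

The letter $C$ denotes positive constants that may change from line to line.

**Definition 2.1.** The Riemann–Liouville integrals of order $\gamma>0$ are

$$(I^\gamma u)(t)=\frac1{\Gamma(\gamma)}\int_0^t(t-s)^{\gamma-1}u(s)\,ds,\qquad (I^\gamma_{1-}u)(t)=\frac1{\Gamma(\gamma)}\int_t^1(s-t)^{\gamma-1}u(s)\,ds,$$

and the Caputo derivative is $D^\alpha x=\frac d{dt}I^{1-\alpha}(x-x(0))$.

Let $PC$ be the space of piecewise continuous functions $[0,1]\to\mathbb R^n$, taken right-continuous at their finitely many interior jumps. The space $PC^\alpha$ consists of the functions $x=x(0)+I^\alpha u$ with $u\in PC$, and for these $D^\alpha x=u$. The jump points of $u$ are the *corners* of $x$. The subspace $PC_0^\alpha$ is defined by $x(0)=x(1)=0$.

As in [8], we consider in $PC^\alpha$ the problem

$$J(x)=\int_0^1w(t)L\big(t,x(t),(D^\alpha x)(t)\big)dt\to\min,\qquad x(0)=x_0,\quad x(1)=x_1. \tag{P}$$

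The integrand $L(t,x,y)$ is always continuous on $[0,1]\times\mathbb R^n\times\mathbb R^n$. For an admissible function $x^0$ we write $y^0=D^\alpha x^0$, and $T$ denotes the set of continuity points of $y^0$.

**Definition 2.2.** A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(r)/r$ is nonincreasing. Put

$$[h]_\omega=\sup_{t\ne t'}\frac{|h(t)-h(t')|}{\omega(|t-t'|)},$$

and write $[h]_\alpha$ when $\omega(r)=r^\alpha$. An admissible function $x^0$ is an *$\omega$-local minimizer* if, for some $\delta>0$, we have $J(x^0+h)\ge J(x^0)$ for all $h\in PC_0^\alpha$ with $[h]_\omega\le\delta$.

Strong and weak local minimizers are defined in the same way by $\|h\|_\infty$ and $\|h\|_\infty+\|D^\alpha h\|_\infty$, respectively. Since $\|h\|_\infty\le\omega(1)[h]_\omega$, a strong local minimizer is an $\omega$-local minimizer for every $\omega$. For $\omega\equiv1$ the two notions coincide.

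**Proposition 2.1.** *If $u\in PC$ and $h=I^\alpha u$, then*

$$I^{1-\alpha}h=I^1u,\qquad [h]_\alpha\le\frac{2\|u\|_\infty}{\Gamma(1+\alpha)},\qquad \|h\|_w\le C\|u\|_w. \tag{2}$$

*Proof.* The first two statements are standard [19]. The Cauchy–Schwarz inequality gives $|h(t)|^2\le C\int_0^t(t-s)^{\alpha-1}|u(s)|^2ds$. Integrate this against $w$ and use
$$\int_s^1w(t)(t-s)^{\alpha-1}dt=\frac{\Gamma(\alpha)\Gamma(\beta)}{\Gamma(\alpha+\beta)}(1-s)^\alpha w(s).\qquad\square$$

For $p\ge1$, let $\mathcal C_p$ be the set of finitely supported sequences $(c_j)_{j\ge0}$ with $0\le c_j\le1$ and $\sum c_j^2\le p$. To a modulus we attach

$$\rho_j=2^{j\alpha}\omega(2^{-j}),\qquad K(p)=\sup_{(c_j)\in\mathcal C_p}\sum_jc_j\rho_j.$$

Since $\omega$ varies by at most a factor $2$ on $[2^{-j-1},2^{-j}]$, condition (1) is equivalent to $\sum\rho_j^2=\infty$. The function $K$ is nondecreasing, and its definition gives

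$$K(1)=\Big(\sum\rho_j^2\Big)^{1/2},\qquad K(\lambda p)\le\sqrt\lambda\,K(p)\quad(\lambda\ge1),\qquad \lim_{p\to\infty}K(p)=\sum\rho_j. \tag{3}$$

Trigonometric polynomials have period $1$. The frequencies of $v=\sum\hat v_me^{2\pi imt}$ are the numbers $|m|$ with $\hat v_m\ne0$. We use the inequalities of Bernstein and Bohr (see [20, Chapter I]) in the following form.

**Proposition 2.2.** *If the frequencies of $v$ lie in $[\lambda/2,2\lambda]$, where $\lambda\ge1$, then $\|v'\|_\infty\le C\lambda\|v\|_\infty$ and $\|I^1v\|_\infty\le C\lambda^{-1}\|v\|_\infty$, with an absolute constant $C$.*

## 3. Fundamental lemmas on variations with many scales

We first select scales at which oscillations can be superposed without accumulation in $[\cdot]_\omega$. This is a version of the usual discretization of a quasi-concave function. Put $\kappa=\frac12\min\{\alpha,1-\alpha\}$ and

$$S=\{j\ge0:\ \rho_i\le2^{\kappa|i-j|}\rho_j\ \text{ for all } i\ge0\}.$$

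A finite set of nonnegative integers is called *sparse* if any two of its elements differ by at least $3$.

**Lemma 3.1.** *Let $\sup\rho_j<\infty$. The following statements hold with $C$ depending only on $\alpha$.*

*1) For $0<r\le1$,*
$$\sum_{j\in S}\omega(2^{-j})\min\{1,2^jr\}\le C\omega(r). \tag{4}$$

*2) For every $(c_i)\in\mathcal C_p$ there are a sparse set $F\subset S$ and $(\tilde c_j)\in\mathcal C_p$ such that $\sum_ic_i\rho_i\le C\sum_{j\in F}\tilde c_j\rho_j$.*

*Proof.* 1) Let $k$ be the least element of $S$ with $2^{-k}\le r$, if there is one. For $j\ge k$,
$$\omega(2^{-j})\le2^{-(\alpha-\kappa)(j-k)}\omega(2^{-k})\le2^{-\kappa(j-k)}\omega(r).$$
Let $m$ be the greatest element of $S$ with $2^{-m}>r$, if there is one. For $j\le m$,
$$2^j\omega(2^{-j})\le2^{-(1-\alpha-\kappa)(m-j)}2^m\omega(2^{-m})\le2^{-\kappa(m-j)}\omega(r)/r.$$
Summing the two geometric series gives (4).

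2) For each $i$, choose an index $j(i)$ that maximizes $2^{-\kappa|i-j|}\rho_j$ over $j\ge0$. It exists because $(\rho_j)$ is bounded. For every $m$,
$$\rho_m\le2^{\kappa|i-m|-\kappa|i-j(i)|}\rho_{j(i)}\le2^{\kappa|m-j(i)|}\rho_{j(i)}.$$
Thus $j(i)\in S$, and the first inequality with $m=i$ gives $\rho_i\le2^{-\kappa|i-j(i)|}\rho_{j(i)}$. Put
$$B_0=\sum_{m\in\mathbb Z}2^{-\kappa|m|},\qquad \tilde c_j=B_0^{-1}\sum_{i:\,j(i)=j}2^{-\kappa|i-j|}c_i.$$
Then $0\le\tilde c_j\le1$, and $\tilde c_j^2\le\sum_{i:\,j(i)=j}c_i^2$ by the Cauchy–Schwarz inequality. Hence $(\tilde c_j)\in\mathcal C_p$. Also $\sum c_i\rho_i\le B_0\sum_{j\in S}\tilde c_j\rho_j$. One residue class modulo $3$ carries at least a third of the last sum, and we take for $F$ its intersection with the support of $(\tilde c_j)$. $\square$

**Lemma 3.2.** *Let $\sup\rho_j<\infty$, $\chi\in C_c^\infty((0,1))$ and $\varepsilon>0$. Let $F\subset S$ be finite and $f=\sum_{j\in F}v_j$, where $v_j$ is a real trigonometric polynomial with frequencies in $[2^{j-1},2^{j+1}]$ and $\|v_j\|_\infty\le\varepsilon\rho_j$. Then the scalar function*
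$$h(t)=I^\alpha(\chi f)(t)-t\,I^\alpha(\chi f)(1)$$
*belongs to $C^\infty([0,1])\cap PC_0^\alpha$, and*
$$[h]_\omega+\|h\|_\infty+\|D^\alpha h-\chi f\|_\infty\le C\varepsilon, \tag{5}$$
*where $C$ depends only on $\alpha$, $\omega$ and $\chi$.*

*Proof.* For a continuous function $g$ and $\lambda\ge1$ we have
$$\|I^\alpha g\|_\infty\le C\lambda^{-\alpha}\big(\|g\|_\infty+\lambda\|I^1g\|_\infty\big). \tag{6}$$
Indeed, extend $g$ by zero to $t<0$ and split $\int_0^\infty s^{\alpha-1}g(t-s)ds$ at $s=1/\lambda$. The first part is bounded by $\lambda^{-\alpha}\|g\|_\infty/\alpha$. After integration by parts, the second is bounded by $2\lambda^{1-\alpha}\|I^1g\|_\infty$.

Let $g_j=\chi v_j$. Proposition 2.2 and the identity $I^1g_j=\chi I^1v_j-I^1(\chi'I^1v_j)$ give
$$2^j\|I^1g_j\|_\infty+\|g_j\|_\infty+2^{-j}\|g_j'\|_\infty\le C\varepsilon\rho_j.$$
Since $g_j$ vanishes near $0$, the function $I^\alpha g_j$ is smooth and $(I^\alpha g_j)'=I^\alpha g_j'$. Applying (6) with $\lambda=2^j$ to $g_j$ and to $g_j'$, we get
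$$|I^\alpha g_j(t)-I^\alpha g_j(t')|\le C\varepsilon\,\omega(2^{-j})\min\{1,2^j|t-t'|\}.$$
By (4), $[I^\alpha(\chi f)]_\omega\le C\varepsilon$, and hence $\|I^\alpha(\chi f)\|_\infty\le C\varepsilon$. Finally, the function $t\mapsto t$ has seminorm $1/\omega(1)$ and continuous Caputo derivative $t^{1-\alpha}/\Gamma(2-\alpha)$. This proves (5). $\square$

The next lemma shows that a sum of such small oscillations can be almost two-valued.

**Lemma 3.3.** *Let $0<\theta<1$, let $\{j_1<\dots<j_M\}$ be sparse, and let $0<\sigma_k\le1$. Define*
$$U_0=\theta,\qquad U_k=U_{k-1}+\sigma_kU_{k-1}(1-U_{k-1})\cos(2\pi2^{j_k}t). \tag{7}$$
*Then $0<U_k<1$. The polynomial $U_k-U_{k-1}$ has frequencies in $[2^{j_k-1},2^{j_k+1}]$ and uniform norm at most $\sigma_k$. Moreover,*
$$\int_0^1U_M(1-U_M)\,dt\le2\Big(\sum_{k=1}^M\sigma_k^2\Big)^{-1}.$$

*Proof.* By induction, $U_{k-1}^2\le U_k\le1-(1-U_{k-1})^2$, so $0<U_k<1$. The bound on the increment follows.

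Put $\lambda_k=2^{j_k}$ and $W=U_{k-1}(1-U_{k-1})$. Suppose that $\deg U_{k-1}\le\lambda_k/6$, which is true for $k=1$. Then $\deg W\le\lambda_k/3$, so the frequencies of $U_k-U_{k-1}$ lie in $[2\lambda_k/3,4\lambda_k/3]$. For $k<M$ it follows that $\deg U_k\le4\lambda_k/3\le\lambda_{k+1}/6$, which continues the induction.

In particular, $U_k-U_{k-1}$ is orthogonal to $1$ and to $U_{k-1}$, and $W^2$ is orthogonal to $\cos(4\pi\lambda_kt)$. The positive numbers $m_k=\int_0^1U_k(1-U_k)dt$ therefore satisfy
$$m_{k-1}-m_k=\int_0^1(U_k-U_{k-1})^2dt=\frac{\sigma_k^2}2\int_0^1W^2dt\ge\frac{\sigma_k^2}2m_{k-1}^2.$$
Thus $1/m_k-1/m_{k-1}\ge\sigma_k^2/2$. Summation over $k$ completes the proof. $\square$

## 4. The Weierstrass and Weierstrass–Erdmann necessary conditions for $\omega$-local minima

For an admissible function $x^0$, consider the chord inequality

$$\theta L\big(\tau,x^0(\tau),y^0(\tau)+(1-\theta)\zeta\big)+(1-\theta)L\big(\tau,x^0(\tau),y^0(\tau)-\theta\zeta\big)\ge L\big(\tau,x^0(\tau),y^0(\tau)\big), \tag{8}$$

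where $\tau\in T$, $0<\theta<1$ and $\zeta\in\mathbb R^n$. With $\theta=a/(a+b)$ and $\zeta=(a+b)\xi/b$, this is inequality (19) of [8].

**Lemma 4.1.** *Suppose that (8) fails for some $\tau$, $\theta$, $\zeta$. Then there are $\chi\in C_c^\infty((0,1))$, numbers $d,\mu>0$ and an integer $j_*\ge1$ with the following property. Let $U$ be a trigonometric polynomial such that $0\le U\le1$ and all frequencies of $U-\theta$ are at least $2^{j_*-1}$. Let $h\in PC_0^\alpha$ be scalar, and suppose that*
$$\int_0^1U(1-U)dt\le\mu,\qquad \|h\|_\infty+\|D^\alpha h-\chi(U-\theta)\|_\infty\le\mu. \tag{9}$$
*Then $J(x^0+h\zeta)\le J(x^0)-d$.*

*Proof.* By continuity, (8) fails with the same $\theta$ and $\zeta$ on an interval $[\tau_1,\tau_2]\subset T\cap(0,1)$ of positive length. For $\chi:[0,1]\to[0,1]$ and $0\le z\le1$, put
$$\Phi(t,z)=w(t)\Big[L\big(t,x^0(t),y^0(t)+\chi(t)(z-\theta)\zeta\big)-L\big(t,x^0(t),y^0(t)\big)\Big].$$
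The integral $\int_0^1[\theta\Phi(t,1)+(1-\theta)\Phi(t,0)]dt$ is negative when $\chi$ is the indicator of $[\tau_1,\tau_2]$. By dominated convergence, it is also negative for some $\chi\in C_c^\infty((\tau_1,\tau_2))$ with values in $[0,1]$. Fix this $\chi$ and denote the integral by $-4d$. Now $\Phi$ is continuous on $[0,1]^2$ and vanishes for $t$ near $0$ and $1$.

Put $\varphi(t)=\Phi(t,1)-\Phi(t,0)$ and $\Psi(t,z)=\Phi(t,z)-z\Phi(t,1)-(1-z)\Phi(t,0)$. Then
$$\int_0^1\Phi(t,U(t))dt=-4d+\int_0^1\varphi\,(U-\theta)\,dt+\int_0^1\Psi(t,U(t))dt.$$
Choose a trigonometric polynomial within uniform distance $d$ of $\varphi$, and take $2^{j_*-1}$ larger than its degree. This polynomial is orthogonal to $U-\theta$, so the first integral on the right is at most $d$.

The continuous function $\Psi$ vanishes for $z=0$ and $z=1$. Hence $|\Psi|\le d/2+C_1z(1-z)$ for some $C_1>0$, and the second integral is at most $d$ if $\mu\le d/(2C_1)$.

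Finally, $L$ is uniformly continuous on compact sets and $w$ is integrable. For small $\mu$, the second inequality in (9) therefore gives
$$J(x^0+h\zeta)-J(x^0)\le\int_0^1\Phi(t,U(t))dt+d\le-d.\qquad\square$$

**Theorem 4.1.** *Let $L$ be continuous and let the modulus $\omega$ satisfy (1). Then every $\omega$-local minimizer of (P) satisfies (8) for all $\tau\in T$, $0<\theta<1$ and $\zeta\in\mathbb R^n$.*

*More precisely, if an admissible function $x^0$ violates (8), then there are $d>0$ and $h_m\in C^\infty([0,1],\mathbb R^n)\cap PC_0^\alpha$ such that $[h_m]_\omega\to0$ and $J(x^0+h_m)\le J(x^0)-d$.*

*Proof.* The function $\min\{\omega(r),r^\alpha\}$ is a modulus whose seminorm dominates $[\cdot]_\omega$. Its sequence $\min\{\rho_j,1\}$ is not square summable. We may therefore assume that $\rho_j\le1$.

Take $\chi$, $d$, $\mu$, $j_*$ from Lemma 4.1, and let $0<\varepsilon\le1$. Since $K(1)=\infty$, Lemma 3.1 with $p=1$ and the Cauchy–Schwarz inequality give sparse sets $F\subset S$ with $\sum_{j\in F}\rho_j^2$ arbitrarily large. Removing the indices below $j_*$ lowers this sum by at most $j_*$. So we can choose a sparse set $F=\{j_1<\dots<j_M\}\subset S$ with
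$$j_1\ge j_*,\qquad \varepsilon^2\sum_{j\in F}\rho_j^2\ge2/\mu.$$

Define $U=U_M$ by (7) with $\sigma_k=\varepsilon\rho_{j_k}$. By Lemma 3.3, $U$ meets the requirements of Lemma 4.1, and $f=U-\theta=\sum_k(U_k-U_{k-1})$ meets those of Lemma 3.2. The resulting function $h$ satisfies (5) with a constant independent of $\varepsilon$ and $F$. Thus (9) holds for all small $\varepsilon$, and
$$J(x^0+h\zeta)\le J(x^0)-d,\qquad [h\zeta]_\omega\le C|\zeta|\varepsilon.$$
It remains to let $\varepsilon\to0$. $\square$

**Corollary 4.1 (The Weierstrass condition).** *Let (1) hold, let $L$ and $L_y$ be continuous, and let $x^0$ be an $\omega$-local minimizer. Then*
$$E\big(\tau,x^0(\tau),y^0(\tau),z\big)\ge0,\qquad\tau\in T,\quad z\in\mathbb R^n, \tag{10}$$
*where $E(t,x,y,z)=L(t,x,z)-L(t,x,y)-\langle L_y(t,x,y),z-y\rangle$.*

*Proof.* In (8), take $\zeta=z-y^0(\tau)$, subtract the right-hand side, divide by $\theta$ and let $\theta\to0$. $\square$

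**Corollary 4.2 (The Weierstrass–Erdmann conditions).** *Suppose in addition that $L_x$ is continuous. Let $\tau$ be a corner of $x^0$, and put $y_\pm=y^0(\tau\pm0)$. With the arguments $(\tau,x^0(\tau))$ omitted, we have $L_y(y_-)=L_y(y_+)$ and*
$$L(y_-)-\langle L_y(y_-),y_-\rangle=L(y_+)-\langle L_y(y_+),y_+\rangle. \tag{11}$$

*Proof.* Since $x^0$ is not assumed to be a weak minimizer, we first derive the Euler–Lagrange equation from smooth variations. For $g\in C_c^\infty((0,1),\mathbb R^n)$, the function $h(t)=I^\alpha g(t)-tI^\alpha g(1)$ is Lipschitz, so $[h]_\omega<\infty$. The first variation therefore vanishes at $h$. By Fubini's theorem,
$$\int_0^1\langle P,D^\alpha h\rangle dt=0,\qquad P=wL_y+I^\alpha_{1-}(wL_x)\in L^1,$$
where $L_x$ and $L_y$ are evaluated along $x^0$. This means that
$$\int_0^1\langle P,g\rangle dt=\langle k,I^\alpha g(1)\rangle,\qquad k=\frac1{\Gamma(2-\alpha)}\int_0^1t^{1-\alpha}P(t)dt.$$
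Hence $P(t)=k(1-t)^{\alpha-1}/\Gamma(\alpha)$ almost everywhere. The function $I_{1-}^\alpha(wL_x)$ is continuous on $(0,1)$, because $wL_x$ is integrable and bounded away from $t=1$. It follows that $L_y(y_-)=L_y(y_+)$.

We finish as in [8]. One-sided limits in (10) give $E(y_-,y_+)\ge0$ and $E(y_+,y_-)\ge0$. The sum of these two numbers is zero, so both vanish, and (11) follows. $\square$

**Remark 4.1.** These results apply to $\omega(r)=r^\alpha$. For $\alpha=1$ that modulus also satisfies (1), but it defines the weak minimum, for which neither (10) nor (11) is necessary. The assumption $\alpha<1$ enters the proof through $\kappa>0$ in Lemma 3.1.

## 5. Sufficient conditions and sharpness of the threshold

**Definition 5.1.** Let the derivatives of $L$ in $(x,y)$ up to order two be continuous. An admissible function $x^0$ is a *nondegenerate extremal* if there is $\nu>0$ such that, for all $h\in PC_0^\alpha$,
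$$\frac d{d\lambda}J(x^0+\lambda h)\Big|_{\lambda=0}=0,\qquad\frac{d^2}{d\lambda^2}J(x^0+\lambda h)\Big|_{\lambda=0}\ge4\nu\|D^\alpha h\|_w^2. \tag{12}$$

We shall use lower bounds of the form
$$L(t,x,y)\ge-G(|y|)\quad\text{whenever }|x-x^0(t)|\le1, \tag{13}$$
where $G:[0,\infty)\to[1,\infty)$ is nondecreasing.

A dyadic interval of generation $j$ is an interval $Q=[k2^{-j},(k+1)2^{-j}]\subset[0,1]$. The Lebesgue mean of $u$ over $Q$ is denoted by $u_Q$.

**Definition 5.2.** Let $\Lambda:[1,\infty)\to(0,\infty)$ be nondecreasing. A function $u\in PC$ has *oscillation bound* $\Lambda$ if $|u_{[0,1]}|\le\Lambda(1)$ and, for every dyadic interval $Q$, each half $Q'$ of $Q$ and every $p\ge1$,
$$|u_{Q'}-u_Q|\le\Lambda(1),\qquad\big|\{t\in Q:|u(t)-u_Q|>\Lambda(p)\}\big|\le3ne^{-p}|Q|. \tag{14}$$

The next proof combines Azuma's exponential moment argument [21] with the form of tail estimate found by Montgomery-Smith [22] for Rademacher sums. Part 2 is a logarithmic inequality in the spirit of Brezis and Gallouet [23].

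**Lemma 5.1.** *Let $\delta>0$, $h\in PC_0^\alpha$, $[h]_\omega\le\delta$ and $u=D^\alpha h$. The following statements hold with $C=C(\alpha,n)$.*

*1) If (1) fails, then $u$ has oscillation bound $C\delta K(p)$.*

*2) If $\omega(r)=r^\alpha$ and $u$ has total variation $V<\infty$, then $u$ has oscillation bound $C\delta p\sqrt{\log(2+V/\delta)}$.*

*Proof.* Extend $h$ by zero to $t<0$. Let $Q=[b-2\ell,b]$ be of generation $j$, with left and right halves $Q_-$ and $Q_+$. From $I^1u=I^{1-\alpha}h$ we obtain
$$u_{Q_+}-u_{Q_-}=\frac{\ell^{-\alpha}}{\Gamma(1-\alpha)}\int_0^\infty h(b-\ell s)\psi(s)ds,\qquad\psi(s)=s^{-\alpha}-2(s-1)_+^{-\alpha}+(s-2)_+^{-\alpha},$$
where $s_+^{-\alpha}=0$ for $s\le0$. The kernel $\psi$ is locally integrable, is $O(s^{-2-\alpha})$ at infinity, and has integral zero. We may therefore subtract $h(b)$ under the integral and use
$$|h(b-\ell s)-h(b)|\le\delta\max\{1,s\}\,\omega(\ell).$$
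Together with $u_{[0,1]}=I^{1-\alpha}h(1)$, this gives
$$|u_{Q_\pm}-u_Q|\le C\delta\rho_j,\qquad|u_{[0,1]}|\le C\delta\rho_0. \tag{15}$$
In the first case $\rho_j\le K(1)$, and in the second $\rho_j=1$. So the conditions on the means in Definition 5.2 hold.

Let $\mathbb E_iu$ be the function equal to the mean of $u$ on each interval of generation $i$. By (15), $|\mathbb E_{i+1}u-\mathbb E_iu|\le\sigma_i:=C\delta\rho_i$. Fix $m\ge1$ and $p\ge1$, and let the following sums run over $j\le i<j+m$. Suppose that $A>0$ satisfies $\sum c_i\sigma_i\le A$ for all $(c_i)\in\mathcal C_p$. We claim that
$$\big|\{t\in Q:|\mathbb E_{j+m}u-u_Q|>2\sqrt n\,A\}\big|\le2ne^{-p}|Q|. \tag{16}$$

Put $\lambda=p/A$, $c_i=\min\{1,\lambda\sigma_i\}$ and $q=\sum c_i^2$. If $q>p$, then $(\sqrt{p/q}\,c_i)\in\mathcal C_p$, and so $q\le\lambda\sum c_i\sigma_i\le\sqrt{pq}$, a contradiction. Hence $q\le p$ and $\lambda\sum c_i\sigma_i\le p$.

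Let $X$ be a coordinate of $\pm(\mathbb E_{j+m}u-u_Q)$. The difference $\mathbb E_{i+1}u-\mathbb E_iu$ takes opposite constant values on the halves of each interval of generation $i$. Averaging successively and using $\cosh z\le\exp\min\{z,z^2\}$ for $z\ge0$, we find
$$\frac1{|Q|}\int_Qe^{\lambda X}dt\le\prod_i\cosh(\lambda\sigma_i)\le\exp\Big(\lambda\sum c_i\sigma_i\Big)\le e^p.$$
Chebyshev's inequality gives $|\{t\in Q:X>2A\}|\le e^{-p}|Q|$, and (16) follows.

For statement 1, take $A=C\delta K(p)$ and let $m\to\infty$. Since $\mathbb E_{j+m}u\to u$ almost everywhere, Fatou's lemma gives (14).

For statement 2, take $A=C\delta\sqrt{mp}$ with $m=\lceil2p+\log_2(2+V/\delta)\rceil$. Then
$$\int_Q|u-\mathbb E_{j+m}u|\,dt\le2^{-m}V|Q|\le\delta e^{-p}|Q|.$$
Thus $|u-\mathbb E_{j+m}u|\le\delta$ on $Q$ outside a set of measure at most $e^{-p}|Q|$. Combining this with (16) and $m\le Cp\log(2+V/\delta)$ gives (14). $\square$

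**Lemma 5.2.** *Let $x^0$ be a nondegenerate extremal and let (13) hold. Let $\Lambda:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\Lambda(\lambda p)\le\lambda\Lambda(p)$ for $\lambda,p\ge1$. Suppose that $G(c\Lambda(p))\le e^{Bp}$ for some $c,B>0$ and all $p\ge1$. Then there is $\delta_0>0$ such that*
$$J(x^0+h)-J(x^0)\ge\nu\|D^\alpha h\|_w^2$$
*whenever $h\in PC_0^\alpha$, $\|h\|_\infty\le\delta_0$ and $D^\alpha h$ has oscillation bound $\delta_0\Lambda$.*

*Proof.* Write $u=D^\alpha h$ and $Y=\|y^0\|_\infty$, and expand $L$ to second order about $(t,x^0(t),y^0(t))$. Where $|h|,|u|\le\eta$, the remainder is $o(1)(|h|^2+|u|^2)$ as $\eta\to0$, uniformly in $t$. Where $|h|\le1$, it is at least $-H(|u|)$, with
$$H(z)=G(Y+z)+C(1+z^2).$$
By (2) and (12), we can fix $\eta\in(0,1]$ so that $\|h\|_\infty\le\eta$ implies
$$J(x^0+h)-J(x^0)\ge\frac{3\nu}2\|u\|_w^2-\int_{\{|u|>\eta\}}wH(|u|)\,dt. \tag{17}$$

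Put $\gamma=\min\{\beta,1\}$. For a measurable subset $\Omega$ of a dyadic interval $Q$ we have $w(\Omega)\le C(|\Omega|/|Q|)^\gamma w(Q)$. Indeed, if $1\notin Q$, then $1-t$ varies on $Q$ by at most a factor $2$. If $1\in Q$, then $w(Q)=|Q|^\beta/\beta$, while $w(\Omega)\le|\Omega|^\beta/\beta$ for $\beta\le1$ and $w(\Omega)\le|Q|^{\beta-1}|\Omega|$ for $\beta\ge1$. The oscillation bound therefore implies
$$w\big(\{t\in Q:|u-u_Q|>\delta_0\Lambda(p)\}\big)\le C_0e^{-\gamma p}w(Q),\qquad C_0=C_0(n,\beta). \tag{18}$$

We now choose the constants. Let $\lambda=\max\{1,2B/\gamma\}$ and $c_1=c/(4\lambda)$. For $p\ge\lambda$ we have $2c_1\Lambda(p+1)\le c\Lambda(p/\lambda)$, and so
$$G\big(Y+\eta+c_1\Lambda(p+1)\big)\le G(2Y+2)+e^{\gamma p/2}.$$
Also $\Lambda(p)\le p\Lambda(1)$. Hence there is an integer $p_0\ge1$ such that $C_0e^{-\gamma p_0}\le1/2$ and
$$\frac{32C_0}{\eta^2}\sum_{p=p_0}^\infty e^{-\gamma p}H\big(\eta+c_1\Lambda(p+1)\big)\le\frac\nu2. \tag{19}$$
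Take $0<\delta_0\le\min\{c_1,\eta\}$ with $\delta_0\Lambda(p_0)\le\eta/4$.

Consider the maximal dyadic intervals $Q$ with $|u_Q|>\eta/2$, as in the Calderón–Zygmund decomposition. They have disjoint interiors, and $|u|\le\eta/2$ almost everywhere outside their union. None of them is $[0,1]$, so comparison with the parent interval gives $|u_Q|\le3\eta/4$.

By (18) with $p=p_0$, we have $|u|\ge\eta/4$ on a part of $Q$ of $w$-measure at least $w(Q)/2$. Therefore $\sum_Qw(Q)\le32\eta^{-2}\|u\|_w^2$. A second application of (18) shows that the sets $\Omega_p=\{|u|>3\eta/4+\delta_0\Lambda(p)\}$ satisfy
$$w(\Omega_p)\le32C_0\eta^{-2}e^{-\gamma p}\|u\|_w^2.$$
Up to a null set, $\{|u|>\eta\}$ is covered by the sets $\Omega_p\setminus\Omega_{p+1}$ with integers $p\ge p_0$. On such a set $|u|\le\eta+c_1\Lambda(p+1)$. By (19), the integral in (17) is at most $\frac\nu2\|u\|_w^2$. $\square$

**Theorem 5.1.** *Let the integral in (1) converge, and let $G:[0,\infty)\to[1,\infty)$ be nondecreasing. The following statements are equivalent.*

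*1) There are $c,B>0$ such that*
$$G(cK(p))\le e^{Bp}\quad\text{for all }p\ge1. \tag{20}$$

*2) In every problem (P), every nondegenerate extremal for which (13) holds is an $\omega$-local minimizer.*

*Under (20) these minima are strict. If (20) fails, statement 2 fails already for $n=1$, $x^0=0$ and an integrand $L=L(y)$ of class $C^\infty$.*

*Proof.* **Sufficiency.** By (3), Lemma 5.2 applies with $\Lambda=K$. By Lemma 5.1, its conditions on $h$ hold when $[h]_\omega$ is small enough.

**Necessity.** Suppose that (20) fails. Then $K(p)\to\infty$, and
$$\limsup_{p\to\infty}p^{-1}\log G(cK(p))=\infty\quad\text{for every }c>0. \tag{21}$$
Let $G_0$ equal $G$ on $[1,\infty)$ and $0$ on $(-\infty,1)$. Let $g$ be the convolution of $G_0$ with a smooth probability density supported in $(0,1)$. Then $g$ is smooth and $0\le g(y)\le G(|y|)$. Moreover, $g(y)=0$ for $y\le1$, and $g(y)\ge G(y-1)$ for $y\ge2$. For $L(y)=y^2-g(y)$ with zero boundary values, $x^0=0$ is a nondegenerate extremal and (13) holds.

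Let $p$ be large. By Lemma 3.1, there are a sparse set $F\subset S$ and $(\tilde c_j)\in\mathcal C_p$ such that
$$Z:=\frac12\sum_{j\in F}\tilde c_j\rho_j\ge c_*K(p),$$
with $c_*>0$ independent of $p$. Since $K(p)\to\infty$, after decreasing $c_*$ we may assume that $0\notin F$ and $Z\ge2K(1)$. Put
$$f(t)=\sum_{j\in F}\rho_j\cos(2\pi2^jt),\qquad R(t)=\prod_{j\in F}\big(1+\tilde c_j\cos(2\pi2^jt)\big)\ge0.$$
By sparseness, $\sum_{j\in F}m_j2^j=0$ with integers $|m_j|\le4$ forces all $m_j=0$. Expanding the products, we therefore get
$$\int_0^1R\,dt=1,\qquad\int_0^1fR\,dt=Z,\qquad\int_0^1R^4dt=\prod_{j\in F}\Big(1+3\tilde c_j^2+\frac38\tilde c_j^4\Big)\le e^{4p}.$$
Also $\|f\|_{L^2}\le K(1)$. For $\Omega=\{t\in[0,1]:f(t)>Z/2\}$, Hölder's inequality gives
$$Z/2\le\int_\Omega fR\,dt\le K(1)e^p|\Omega|^{1/4}.$$
Thus $|\Omega|\ge e^{-4p}$. Since $f$ has period $1/2$, half of this measure lies in $[1/4,3/4]$.

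Fix $\chi\in C_c^\infty((0,1))$ equal to $1$ on $[1/4,3/4]$, and fix $\varepsilon>0$. Lemma 3.2, applied to $\varepsilon f$, gives $h\in PC_0^\alpha$ with $[h]_\omega\le C\varepsilon$ and $\|D^\alpha h\|_w\le C\varepsilon$, uniformly in $p$. On $\Omega\cap[1/4,3/4]$ and for large $p$,
$$D^\alpha h\ge\varepsilon Z/2-C\varepsilon\ge1+\varepsilon c_*K(p)/4\ge2.$$
Consequently
$$J(h)\le C\varepsilon^2-C^{-1}e^{-4p}G\big(\varepsilon c_*K(p)/4\big).$$
By (21), $J$ is unbounded below on $\{[h]_\omega\le C\varepsilon\}$. As $\varepsilon$ is arbitrary, $x^0=0$ is not an $\omega$-local minimizer. $\square$

By (3), $K(p)\le K(1)\sqrt p$. So whenever (1) fails, condition (20) holds for $G(z)=Ce^{Cz^2}$ with any $C\ge1$, and in particular for every $G$ of polynomial growth. We can now prove the main result.

**Theorem 5.2.** *Let $0<\alpha<1$, $\beta>0$, and let $\omega$ be a modulus. The following statements are equivalent.*

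*1) Condition (1) holds.*

*2) In every problem (P) with continuous $L$, $L_x$, $L_y$, every $\omega$-local minimizer satisfies the Weierstrass condition (10).*

*3) In every such problem, every $\omega$-local minimizer satisfies the second Weierstrass–Erdmann condition (11) at each corner.*

*Proof.* Statement 1 implies the other two by Corollaries 4.1 and 4.2. Suppose that (1) fails. Take $n=1$ and
$$L(y)=3y^4-4y^3-12y^2,\qquad x^0(t)=\frac{-t^\alpha+3(t-\frac12)_+^\alpha}{\Gamma(1+\alpha)},$$
with the boundary values of $x^0$. Then $y^0=-1$ on $[0,\frac12)$ and $y^0=2$ on $[\frac12,1]$. We have
$$L'(y)=12y(y+1)(y-2),\qquad L''(-1)=36,\qquad L''(2)=72,\qquad L\ge-32.$$
Thus $x^0$ is a nondegenerate extremal, and by Theorem 5.1 it is a strict $\omega$-local minimizer. But $L(-1)=-5$ and $L(2)=-32$. Hence (11) fails at $\tau=\frac12$, and $E(\tau,x^0(\tau),-1,2)=-27$ for $\tau<\frac12$. $\square$

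**Example 1.** Consider Example 2 of [8] with $\beta=\alpha$:
$$\int_0^1(1-t)^{\alpha-1}(D^\alpha x)^3dt\to\min,\qquad x(0)=0,\quad x(1)=1.$$
It is shown there that $x^0(t)=t^\alpha$ is a weak but not a strong local minimizer. Here $y^0=\Gamma(1+\alpha)$. The first variation is $3(y^0)^2\Gamma(\alpha)h(1)=0$, and the second is $6y^0\|D^\alpha h\|_w^2$. The Weierstrass function at $z=y^0+\xi$ equals $\xi^2(\xi+3y^0)$ and takes negative values. By Corollary 4.1 and Theorem 5.1, $t^\alpha$ is an $\omega$-local minimizer if and only if the integral in (1) converges.

**Example 2.** For $s\ge0$, the function
$$\omega_s(r)=r^\alpha\Big(1+\frac s{1-\alpha}+\log\frac1r\Big)^{-s}$$
is a modulus with $\rho_j\asymp(1+j)^{-s}$. For integers $p\ge1$,
$$\sum_{j<p}\rho_j\le K(p)\le\sum_{j<p}\rho_j+\Big(p\sum_{j\ge p}\rho_j^2\Big)^{1/2}.$$
For $s\le1/2$, the Weierstrass condition is necessary for an $\omega_s$-local minimum. For $s>1/2$, Theorem 5.1 gives the following exact ranges.

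| Range of $s$ | Order of $K(p)$ | Functions $G$ for which (13) makes every nondegenerate extremal an $\omega_s$-local minimizer |
|---|---|---|
| $1/2<s<1$ | $p^{1-s}$ | $\log G(z)=O(z^{1/(1-s)})$ as $z\to\infty$ |
| $s=1$ | $\log(1+p)$ | $\log G(z)=O(e^{Cz})$ for some $C$ |
| $s>1$ | $1$ | all $G$ |

## 6. A lower bound for the number of corners of an improving variation

We return to $\omega(r)=r^\alpha$. Call $h\in PC_0^\alpha$ a *step variation* if $D^\alpha h$ is piecewise constant. The needle of [8], placed at an interior point, is a step variation with three corners.

Call $h\in PC_0^\alpha$ *$\delta$-improving* if $[h]_\alpha\le\delta$ and $J(x^0+h)<J(x^0)$. Let $N(\delta)$ be the least number of corners of a $\delta$-improving step variation. Let $V(\delta)$ be the infimum of the total variation of $D^\alpha h$ over all $\delta$-improving $h$.

**Theorem 6.1.** *Let $x^0$ be a nondegenerate extremal that violates (10). Let (13) hold with $G(z)=B_1e^{B_1z}$ for some $B_1\ge1$. Then there are $c,C>0$, depending on the problem and on $x^0$, such that for all sufficiently small $\delta>0$,*
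$$e^{c/\delta^2}\le V(\delta)\le N(\delta)\le e^{C/\delta^2}.$$

*Proof.* **First inequality.** Let $\delta_0$ be given by Lemma 5.2 with $\Lambda(p)=p$, and let $\delta\le\delta_0$. Suppose that $h$ is $\delta$-improving and that $D^\alpha h$ has total variation $V<\infty$. Then $\|h\|_\infty\le\delta_0$, so $D^\alpha h$ cannot have oscillation bound $\delta_0p$. By Lemma 5.1,
$$C\delta\sqrt{\log(2+V/\delta)}>\delta_0.$$
Thus $V>\delta\big(\exp(\delta_0^2/(C\delta)^2)-2\big)$, which exceeds $e^{c/\delta^2}$ for a suitable $c>0$ and all small $\delta$.

**Second inequality.** A step variation with $N$ corners has the form
$$h(t)=\frac1{\Gamma(1+\alpha)}\sum_{i=0}^N\xi_i(t-\tau_i)_+^\alpha,\qquad0=\tau_0<\tau_1<\dots<\tau_N<1.$$
All terms except the $i$-th are smooth near $\tau_i$. Since $\alpha<1$,
$$\lim_{r\to+0}\frac{h(\tau_i+r)-h(\tau_i)}{r^\alpha}=\frac{\xi_i}{\Gamma(1+\alpha)}.$$
So $[h]_\alpha\le\delta\le1$ implies $|\xi_i|\le\Gamma(1+\alpha)\delta\le1$. The total variation of $D^\alpha h$ is then at most $N$.

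**Third inequality.** Since (10) fails, so does (8) for some $\tau$, $\theta$, $\zeta$. Take $\chi$, $d$, $\mu$, $j_*$ from Lemma 4.1. Now $\rho_j=1$, and $S$ contains all $j\ge0$. For $0<\varepsilon\le1$, define $U=U_M$ by (7) with
$$M=\lceil2/(\mu\varepsilon^2)\rceil,\qquad j_k=j_*+3k,\qquad\sigma_k=\varepsilon.$$
By Lemma 3.3, $U$ meets the requirements of Lemma 4.1. Let $h$ be given by Lemma 3.2 for $f=U-\theta$.

By Proposition 2.2, applied to the increments $U_k-U_{k-1}$, the function $\chi f$ has Lipschitz constant at most $C8^M$. Hence there is a step function $g$ with at most $C8^M/\varepsilon$ jumps and $\|g-\chi f\|_\infty\le\varepsilon$. By (5), $\|g-D^\alpha h\|_\infty\le C\varepsilon$. Put
$$q=\Gamma(1+\alpha)(I^\alpha g)(1),\qquad\tilde h=I^\alpha(g-q).$$
Then $\tilde h(0)=\tilde h(1)=0$. Since $h(1)=0$, we have $|q|\le\|g-D^\alpha h\|_\infty\le C\varepsilon$. From (2) and (5) it follows that
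$$[\tilde h]_\alpha+\|\tilde h\|_\infty+\|D^\alpha\tilde h-\chi f\|_\infty\le C_2\varepsilon,$$
with $C_2$ independent of $\varepsilon$.

Take $\varepsilon=\delta/(C_2|\zeta|)$. For small $\delta$, Lemma 4.1 shows that the step variation $\tilde h\zeta$ is $\delta$-improving. It has at most $C8^M/\varepsilon$ corners, and this is at most $e^{C/\delta^2}$ after enlarging $C$. $\square$

**Remark 6.1.** Theorem 6.1 applies to Example 1. For every fixed $N$, the function $t^\alpha$ is minimal against all step variations with at most $N$ corners and sufficiently small $\alpha$-Hölder seminorm. Nevertheless, by Theorem 4.1, smooth variations of arbitrarily small seminorm lower the functional by a fixed amount.

## 7. Conclusion

For $0<\alpha<1$ and every $\beta>0$, strong minimality in the Weierstrass and second Weierstrass–Erdmann conditions of [8] can be replaced by $\omega$-local minimality exactly when the square Dini integral (1) diverges. When it converges, criterion (20) describes the lower bounds on the integrand under which all nondegenerate extremals are $\omega$-local minimizers. At the Hölder exponent $\alpha$, and under the hypotheses of Theorem 6.1, the least number of corners of an improving step variation satisfies $\log N(\delta)\asymp\delta^{-2}$.

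The constants in Theorem 6.1 have not been matched, and we do not know whether $\delta^2\log N(\delta)$ has a limit. Sufficient conditions for degenerate extremals and problems with isoperimetric constraints are not treated here.
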